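\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{\Large An Iterated-Logarithm Coverage Bound for Size--Weight Frontiers}
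\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A size--weight frontier tells an analyst how many synthetic observations can be pooled with real data at each weight. Huang and Wang (2026) learn it from $J$ historical tasks, with a uniform coverage error of order $\sqrt{\log(K\wedge M)/J}$ for $M$ weights and simulation budget $K$. We show that the error of their unmodified algorithm is of order $\sqrt{\log(M\wedge\log K)/J}$ for their CLT and empirical Bernstein intervals, and for every procedure defined by a fixed number of polynomial inequalities of bounded complexity in sample averages. No moment, density or monotonicity condition is needed, and there may be infinitely many weights. We also bound the frontier from below. The iterated logarithm is unavoidable even for the empirical Bernstein interval, and when the historical parameters are observed, the algorithm is asymptotically minimax with the exact constant. For arbitrary procedures the original order is necessary, but slightly rounding the frontier restores the iterated logarithm.
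\end{abstract}

\section{Introduction}

A simulator such as a large language model can supply far more responses than a survey, but its bias is unknown. An analyst who pools $n$ real observations with $k$ simulated ones, each given weight $\lambda$, must decide which pairs $(\lambda,k)$ still yield valid confidence sets. \citet{HW26} make this decision from $J$ historical tasks. Their algorithm returns a \emph{size--weight frontier}. Their main theorem (Theorem 3.1) states that, with probability at least $1-\delta$, every pair under the frontier has coverage at least
\begin{equation}\label{eq-old}
1-\alpha-c\sqrt{\frac{\log\{(K\wedge M)/\delta\}}{2J}}.
\end{equation}
Here $1-\alpha$ is the nominal level, $M$ is the number of positive weights, $K$ is the simulation budget, and $c$ depends on how coverage is checked on historical tasks.

The term $K\wedge M$ counts the possible corners of the frontier and treats them as unrelated tests. Yet nearby corners are computed from almost the same synthetic observations. This leads to our question:
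\begin{center}
\emph{How much coverage is really lost by learning an entire frontier?}
\end{center}

\paragraph{Main contributions.}
For a class of \emph{polynomial procedures}, which contains both mean intervals of \citet{HW26}, we replace $K\wedge M$ in \eqref{eq-old} by essentially $M\wedge\log_2K$ and obtain the Bernoulli variance factor (Theorem~\ref{thm-main}). The algorithm and the assumptions on the data are unchanged. The theorem is two-sided, so it also shows that the learned frontier is nearly as high as its population version. For arbitrary procedures, we give a bound that contains \eqref{eq-old} and has iterated-logarithm order after the frontier is rounded to a geometric grid (Theorem~\ref{thm-round}). Finally, we prove that the new order is sharp for the empirical Bernstein interval, and that the old one is sharp without structure or rounding (Theorem~\ref{thm-lower}). The main tool is a distribution-free maximal inequality over all weights and all sample sizes within a factor of two (Proposition~\ref{prop-octave}).

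\paragraph{Related work.}
The framework, the algorithm and Lemma~\ref{lem-proxy} are due to \citet{HW26}. When only a sample size is selected, \citet{HWW25} obtain an error of order $J^{-1/2}$. Our lower bound shows that this does not extend to frontiers. \citet{TZ26} and \citet{LWI25} use historical tasks to calibrate the real--synthetic discrepancy itself. Tuning with non-monotone losses has been studied through multiple testing \citep{ABC25} and conformal risk control \citep{Ang26,ALG26}. Those works treat general losses, whereas we exploit the fact that one tuning parameter is a sample size. \citet{KKZ13} prove central limit theorems for indicators indexed by time and threshold, under regularity conditions on the underlying process. We need a finite-sample bound that is uniform over all sampling distributions.

Our proofs borrow from the analysis of Boolean functions. We use the block argument of \citet{Per04}, and we adapt the induction on degree of \citet{DHK10} from sign changes to relative changes. \citet{Kan14} and \citet{KKL17} bound closely related quantities with much better exponents. The union bound over geometric epochs is the classical device behind laws of the iterated logarithm. The multi-scale distribution in our lower bound is in the spirit of Doeblin's universal laws \citep[Chapter XVII]{Fel71}.

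\paragraph{Notation.}
We write $[n]=\{1,\ldots,n\}$, $a\wedge b=\min\{a,b\}$ and $N_K=\lfloor\log_2K\rfloor+1$. The function $\sgn$ takes values in $\{-1,0,1\}$, and $\kl(a,b)$ is the Kullback--Leibler divergence between Bernoulli distributions with means $a$ and $b$.

\section{Problem Setup}

\subsection{A Motivating Example}\label{sec-example}

Suppose the target is the mean response to a survey question. Let $(\bar x_n,\widehat\sigma_n^2)$ be the sample mean and variance of $n\ge2$ real responses. Let $(\bar y_k,\widetilde\sigma_k^2)$ be those of $k$ synthetic responses, with $\widetilde\sigma_1=0$. Set
\[
\widehat\theta=\frac{n\bar x_n+\lambda k\bar y_k}{n+\lambda k},
\qquad
\widehat v=\frac{n\widehat\sigma_n^2+\lambda^2k\widetilde\sigma_k^2}{(n+\lambda k)^2}.
\]
The CLT interval of \citet{HW26} is $\widehat\theta\pm z_{1-\alpha/2}\sqrt{\widehat v}$. For responses in $[0,1]$, their empirical Bernstein interval is the part of $[0,1]$ within distance
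\begin{equation}\label{eq-bernstein}
\sqrt{2\widehat v\log(4/\alpha)}+\frac{7\log(4/\alpha)}{3(n+\lambda k-1)}
\end{equation}
of $\widehat\theta$. For fixed $k$, the coverage events form a VC class as $\lambda$ varies. The difficulty lies in $k$. The intervals are not nested, and each increase in $k$ brings in a new observation. Responses may be discrete or nearly deterministic, so no normal approximation holds uniformly over tasks.

\subsection{The Learned Frontier}

A task $f\sim\Pi$ has a real distribution $P_f$, a synthetic distribution $P_f^{\mathsf{syn}}$ and a parameter $\theta_f$ determined by $P_f$. A procedure $\CI$ maps $n$ real observations, $k\le K$ synthetic observations and a weight $\lambda$ to a set. Let $p_n(\lambda,k)$ be the probability, over the task and both samples, that this set contains $\theta_f$.

The weights range over a fixed set $\Lambda\subseteq[0,\infty)$ containing $0$, which may be finite or countably infinite. Let $M\in[1,\infty]$ be the number of positive weights. Equip $\cZ=(\Lambda\setminus\{0\})\times[K]$ with the coordinatewise order $\preceq$. The first assumption is used only for configurations outside $\cZ$.

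\begin{assumption}[Real-only coverage]\label{as-real}
We have $p_n(\lambda,k)\ge1-\alpha$ whenever $\lambda k=0$.
\end{assumption}

\begin{assumption}[Calibration data]\label{as-data}
The historical tasks $f_1,\ldots,f_J\sim\Pi$, together with their data, are independent. Given $f_j$, we observe a deterministic number $n_j\ge n$ of i.i.d.\ draws from $P_{f_j}$ and, independently, i.i.d.\ draws $y_{j,1},\ldots,y_{j,K}$ from $P_{f_j}^{\mathsf{syn}}$. For a fixed $\gamma\in[0,1)$, the real data yield possibly randomized reference sets $\CI_j$ of one of two kinds.
\begin{itemize}
\item \emph{Full-sample proxy:} $\PP(\theta_{f_j}\in\CI_j)\ge1-\gamma\alpha$. In this case set $c=1$.
\item \emph{Split-sample proxy:} $\CI_j$ does not use the first $n$ real observations, and $\PP(\theta_{f_j}\in\CI_j\mid f_j)\ge1-\gamma$. In this case set $c=(1-\gamma)^{-1}$.
\end{itemize}
\end{assumption}

For $z=(\lambda,k)\in\cZ$, let $\CI_{j,n}(z)$ be the output of $\CI$ on the first $n$ real and first $k$ synthetic observations of task $j$. Define
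\[
\ell_j(z)=\one\big(\CI_j\not\subseteq\CI_{j,n}(z)\big),\qquad
\widehat r(z)=\frac1J\sum_{j=1}^J\ell_j(z),\qquad
r(z)=\EE\widehat r(z),\qquad
\beta=(1-\gamma)\alpha.
\]

\begin{lemma}[\citealp{HW26}, Lemma 3.1]\label{lem-proxy}
Under Assumption~\ref{as-data}, $p_n(z)\ge1-\alpha-c\,[r(z)-\beta]$ for all $z\in\cZ$.
\end{lemma}

\begin{proof}
If $\CI_j$ contains $\theta_{f_j}$ and $\CI_{j,n}(z)$ does not, then $\ell_j(z)=1$. This event has probability at least $1-p_n(z)-\gamma\alpha$ for the full-sample proxy. For the split-sample proxy it has probability at least $(1-\gamma)[1-p_n(z)]$, by conditional independence.
\end{proof}

For a function $g$ on $\cZ$, the region under its frontier at level $a$ is
\[
S(g,a)=\{z\in\cZ:\ g(z')\le a\text{ for all }z'\preceq z\}.
\]
The oracle region is $S^*(a)=S(1-p_n,a)$, and the learned region is $\widehat S=S(\widehat r,\beta)$. The learned frontier is $\widehat k(\lambda)=\max\{k:(\lambda,k)\in\widehat S\}$, with $\max\varnothing=0$ and $\widehat k(0)=K$. For finite $\Lambda$, this is exactly the output of Algorithm 1 of \citet{HW26}.

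\subsection{Polynomial Procedures}

Let $W_j$ collect the index $j$, the task $f_j$, its real data and the randomization of $\CI_j$. Given $W_j$, the synthetic observations remain i.i.d.

\begin{assumption}[Polynomial procedure]\label{as-poly}
There are positive integers $D,q,L$, a measurable $\RR^q$-valued kernel $h$, a map $\Phi:\{-1,0,1\}^L\to\{0,1\}$ and deterministic maps $u_1,\ldots,u_L:\cZ\to\RR^q$ such that, for all $j$ and $z=(\lambda,k)$,
\[
\ell_j(z)=\Phi\Big(\big(\sgn\langle u_p(z),V_j([k])\rangle\big)_{p\in[L]}\Big),
\qquad
V_j(A)=\sum_{i_1,\ldots,i_D\in A}h(W_j,y_{j,i_1},\ldots,y_{j,i_D}).
\]
\end{assumption}

This assumption concerns the formula for the sets and places no restriction on the distributions. The kernel need not be integrable, and the maps $u_p$ are arbitrary.

To verify it, suppose that containment is decided by the signs of finitely many polynomials of bounded degree, whose coefficients depend only on $z$. Suppose their variables are a fixed finite list of functions of $W_j$ and of averages $k^{-1}\sum_{i\le k}\phi(W_j,y_{j,i})$. A monomial involving at most $D$ averages is $k^{-D}$ times a sum over $[k]^D$. Taking one coordinate of $h$ for each monomial then gives Assumption~\ref{as-poly}.

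\begin{example}[Means]
Both intervals of Section~\ref{sec-example} have half-width $\sqrt{a\widehat v}+b$, with $a$ and $b$ deterministic. A point $\xi$ is within this distance of $\widehat\theta$ if and only if, for both choices of sign in $G=\pm(\xi-\widehat\theta)-b$, either $G\le0$ or $G^2\le a\widehat v$. These are inequalities of degree at most two in $\xi$, $\bar x_n$, $\widehat\sigma_n^2$ and the averages of $y_i$ and $y_i^2$. Apply them to the infimum and supremum of $\CI_j$. Whether $\CI_j$ is empty, unbounded or outside the response range is a function of $W_j$. Hence Assumption~\ref{as-poly} holds for any reference sets, with $D=2$ and universal $q$ and $L$.
\end{example}

\begin{example}[Quantiles and regression]
Let $\widehat F$ be the weighted empirical distribution function. The interval $\{\xi:\widehat F(\xi)\ge a(z),\ \widehat F(\xi-)\le b(z)\}$ contains a compact reference interval exactly when it contains both endpoints. So Assumption~\ref{as-poly} holds with $D=1$. It also holds for Wald ellipsoids of weighted least squares in fixed dimension, with ellipsoidal reference sets. Indeed, by the Tarski--Seidenberg theorem, containment is a semialgebraic condition on finitely many sample moments and the parameters of the reference set.
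\end{example}

\section{Coverage of the Learned Frontier}

Split the configurations into the \emph{octaves} $\cZ_l=\{(\lambda,k)\in\cZ:2^l\le k<2^{l+1}\}$, $0\le l<N_K$. Up to a constant, a whole octave is as easy to calibrate as a single configuration.

\begin{proposition}[Maximal inequality]\label{prop-octave}
Under Assumptions~\ref{as-data} and \ref{as-poly}, there is a constant $C_0$, depending only on $(D,q,L)$, such that for every $l$,
\[
\EE\sup_{z\in\cZ_l}|\widehat r(z)-r(z)|\le\frac{C_0}{\sqrt J}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{sec-proof-octave}.
\end{proof}

The reason is that a low-degree polynomial in independent observations rarely changes much, relative to its own size, when a small fraction of the observations is resampled. This lets us approximate all losses in a short window of sample sizes by one VC class, and then chain over window lengths. For $t>0$, define
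\[
\eta(t)=\sqrt{\frac{2\beta(1-\beta)t}{J}}+\frac{7t}{J}+\frac{2C_0}{\sqrt J}.
\]

\begin{theorem}[Iterated-logarithm coverage]\label{thm-main}
Let Assumptions~\ref{as-real}, \ref{as-data} and \ref{as-poly} hold, and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$,
\[
\inf_{\lambda\in\Lambda,\ 0\le k\le\widehat k(\lambda)}p_n(\lambda,k)
\ \ge\ 1-\alpha-c\,\eta\Big(\log\frac{M\wedge N_K}{\delta}\Big).
\]
\item[(b)] Let $\bar\eta=\eta(\log(N_K/\delta))$. With probability at least $1-\delta$,
\[
S(r,\beta-\bar\eta)\ \subseteq\ \widehat S\ \subseteq\ S(r,\beta+\bar\eta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec-proof-main}.
\end{proof}

For fixed $\delta$ and $M\ge K$, the error in \eqref{eq-old} vanishes only if $J\gg\log K$. The error in part (a) vanishes as soon as $J\gg\log\log K$. The first inclusion in part (b) has no counterpart in \citet{HW26}. If the historical parameters are observed, we may take $\CI_j=\{\theta_{f_j}\}$ and $\gamma=0$. Then $r=1-p_n$, and part (b) places $\widehat S$ between the oracle regions $S^*(\alpha\pm\bar\eta)$.

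\begin{remark}[Unlimited simulation]
The proof bounds the failure probability of each octave separately. Assigning $\delta/[(l+1)(l+2)]$ to octave $l$ therefore allows $K=\infty$. With probability at least $1-\delta$, every $(\lambda,k)\in\widehat S$ then has coverage at least $1-\alpha-c\,\eta(\log\{N_k(N_k+1)/\delta\})$.
\end{remark}

The improvement carries over to a configuration chosen after calibration, as in Corollary 3.1 of \citet{HW26}.

\begin{corollary}[Selection after calibration]\label{cor-select}
Under the assumptions of Theorem~\ref{thm-main}, let $\widetilde\lambda\in\Lambda$ and $0\le\widetilde k\le\widehat k(\widetilde\lambda)$ depend arbitrarily on the calibration data. The coverage probability on an independent task satisfies
\[
\EE\,p_n(\widetilde\lambda,\widetilde k)\ge1-\alpha-c\,\eta\big(1+\log(M\wedge N_K)\big).
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{sec-proof-main}.
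\end{proof}

Some procedures, such as the bootstrap for a general functional, need not satisfy Assumption~\ref{as-poly}. For these we change the output slightly. Fix a nonempty set $\cK\subseteq[K]$, and let $\widehat k_{\cK}(\lambda)$ be the largest element of $\cK\cup\{0\}$ not exceeding $\widehat k(\lambda)$. Let $\eta_0(t)>0$ solve $\kl(\beta,\beta+\eta_0(t))=t/J$.

\begin{theorem}[Arbitrary procedures]\label{thm-round}
Let Assumptions~\ref{as-real} and \ref{as-data} hold, fix $\delta\in(0,1)$, and set $t=\log\{(M\wedge|\cK|)/\delta\}$. With probability at least $1-\delta$,
\[
\inf_{\lambda\in\Lambda,\ 0\le k\le\widehat k_{\cK}(\lambda)}p_n(\lambda,k)\ge1-\alpha-c\,\eta_0(t).
\]
Moreover, $\eta_0(t)\le\min\big\{\sqrt{t/(2J)},\ \sqrt{2\beta(1-\beta)t/J}+2t/J\big\}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec-proof-round}.
\end{proof}

The choice $\cK=[K]$ gives \eqref{eq-old} with the usual Chernoff refinement. The choice $\cK=\{\lceil(1+\eps)^i\rceil:i\ge0\}\cap[K]$ gives
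\[
\widehat k_{\cK}\ge\frac{\widehat k}{1+\eps}
\qquad\text{and}\qquad
|\cK|\le1+\frac{\log K}{\log(1+\eps)}.
\]
Thus, giving up a fraction $\eps$ of the synthetic sample yields an iterated-logarithm coverage bound for every procedure. Unlike Theorem~\ref{thm-main}, this result is one-sided.

\section{Lower Bounds}

We consider two settings, each with a finite weight set and a size parameter $d$.
\begin{itemize}
\item \emph{Bernstein setting.} The target is the mean of responses in $[0,1]$, $n\ge2$ is fixed, and $\CI$ is the interval given by \eqref{eq-bernstein}. The set $\Lambda$ contains $1,2^{-1},\ldots,2^{-(d-1)}$, and $K\ge2^d$.
\item \emph{Unstructured setting.} The set $\Lambda$ and the budget $K$ are arbitrary, $d=K\wedge M$, and $\CI$ is a procedure specified in the proof.
\end{itemize}

\begin{theorem}[Sharpness]\label{thm-lower}
Fix $\alpha,\eps\in(0,1)$ and $\gamma\in[0,1)$. Let $J,d\to\infty$ with $\log d=o(J)$. In both settings the following hold.
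\begin{enumerate}
\item[(a)] For either proxy, there are task distributions and reference sets satisfying Assumptions~\ref{as-real} and \ref{as-data} such that, with probability tending to one,
\[
\min_{z\in\widehat S}p_n(z)\le1-\alpha-(1-\eps)\,c\sqrt{\frac{2\beta(1-\alpha)\log d}{J}}.
\]
\item[(b)] Let $\eta_*=(1-\eps)\sqrt{2\alpha(1-\alpha)(\log d)/J}$. Let $\widetilde S$ be any estimator, even one that is given $P_{f_j}$ and $P_{f_j}^{\mathsf{syn}}$ for all $j\in[J]$. There are task distributions satisfying Assumption~\ref{as-real} for which
\[
\PP\Big(S^*(\alpha-\eta_*)\subseteq\widetilde S\subseteq S^*(\alpha+\eta_*)\Big)\to0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec-proof-lower}.
\end{proof}

Take the Bernstein setting with $K=2^d$ or $M=d$, and let $\delta=1/\log d$. The error in Theorem~\ref{thm-main}(a) is then $(1+o(1))\,c\sqrt{2\beta(1-\beta)(\log d)/J}$. By part (a), its leading constant is sharp up to the factor $\sqrt{(1-\beta)/(1-\alpha)}$. This factor is $1$ when $\gamma=0$, and below $1.03$ at the values $\alpha=0.1$ and $\gamma=0.5$ used by \citet{HW26}.

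When $K=2^d$ and the historical parameters are observed, part (b) and Theorem~\ref{thm-main}(b) identify the minimax accuracy of frontier recovery as
\[
(1+o(1))\sqrt{\frac{2\alpha(1-\alpha)\log\log K}{J}},
\]
and $\widehat S$ attains it. Finally, the unstructured setting shows that Assumption~\ref{as-poly} cannot simply be dropped from Theorem~\ref{thm-main}.

\section{Discussion}

For polynomial procedures, the cost of learning a frontier is governed by the number of scales of the synthetic sample size, and this dependence is optimal. Several limits remain. The constant $C_0$ is universal for the mean intervals, but our proof makes it large, so the explicit bound of Theorem~\ref{thm-round} is the one to evaluate on small grids. The guarantees are marginal over tasks. With noisy reference sets, the lower inclusion concerns the proxy risk $r$, so any conservativeness of the proxy persists. It would be useful to find a small explicit value of $C_0$.

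\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop-octave}}\label{sec-proof-octave}

In this subsection, $C$ denotes a constant that depends only on $(D,q,L)$ and may change between occurrences. For the analysis, extend each synthetic sample to an infinite conditionally i.i.d.\ sequence, and put $X_j=(W_j,y_{j,1},y_{j,2},\ldots)$. We omit $j$ when considering one task. Define
\[
\rho(a,b)=\frac{|a-b|}{|a|+|b|}\in[0,1],
\]
with the convention $0/0=0$. Note that $\rho(a,b)=1$ whenever $\sgn a\ne\sgn b$.

\begin{lemma}[Stability on the cube]\label{lem-cube}
Let $g$ be a polynomial of degree at most $D$ on $\{\pm1\}^B$. Let $x\in\{\pm1\}^B$ and $i\in[B]$ be independent and uniform, and let $x^i$ be $x$ with coordinate $i$ flipped. Then $\EE\rho(g(x),g(x^i))\le7B^{-8^{-D}}$.
\end{lemma}

\begin{proof}
Let $\mu_D$ be the supremum of the left-hand side over $g$, so that $\mu_0=0$. Fix $D\ge1$ and set $\omega=(B^{-1}+\mu_{D-1})^{1/2}$. Write $g(x)-g(x^i)=2x_ig_i(x)$. The polynomial $g_i$ has degree at most $D-1$ and does not depend on $x_i$. Let $\chi_i=\sgn g_i$ and $G=B^{-1}\sum_jx_j\chi_j$. For fixed $i\ne j$,
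\[
\EE[x_ix_j\chi_i\chi_j]=\tfrac12\EE\big[x_ix_j\chi_j\{\chi_i(x)-\chi_i(x^j)\}\big]\le\EE\rho(g_i(x),g_i(x^j)).
\]
Hence $\EE G^2\le\omega^2$.

For $s\ge0$, let $\psi(a,s)=a/(|a|+s)$. This function is bounded by one and nondecreasing in $a$. It satisfies $|\psi(a,s)-\psi(a,s')|\le\rho(s,s')$, because $(|a|+s)(|a|+s')\ge|a|(s+s')$. Define
\[
F_i(x)=\psi(g(x),|g_i(x)|),\qquad
\Delta_{ij}=\big|\psi(g(x),|g_i(x)|)-\psi(g(x^j),|g_i(x)|)\big|.
\]
The difference $g(x)-g(x^j)$ has sign $x_j\chi_j$, and $\rho(|a|,|b|)\le\rho(a,b)$. Therefore
\[
\Delta_{ij}\le x_j\chi_j\{F_i(x)-F_i(x^j)\}+\rho(g_i(x),g_i(x^j)).
\]
From now on let $i$ and $j$ be independent and uniform. Taking expectations gives
\[
\EE\Delta_{ij}\le2\EE[GF_i]+\mu_{D-1}\le3\omega.
\]

Put $w_i=|g_i|/(|g|+2|g_i|)\in[0,1/2]$. Suppose $|g_j|\ge|g_i|=s>0$ at $x$. Integrate $\partial_a\psi=s/(|a|+s)^2$ over the segment of length $s$ from $g(x)$ toward $g(x^j)$. This gives $\Delta_{ij}\ge w_i^2$. It follows that $\Delta_{ij}+\Delta_{ji}\ge(w_i\wedge w_j)^2$ in all cases. By Jensen's inequality,
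\[
(\EE w_i)^2\le\EE[w_iw_j]\le\tfrac12\EE[w_i\wedge w_j]\le\tfrac12\sqrt{6\omega}.
\]
Since $|g(x)|+|g(x^i)|\ge\max\{|g(x)|,2|g_i(x)|\}$, we have $\rho(g(x),g(x^i))\le4w_i$. Thus $\mu_D\le5(B^{-1}+\mu_{D-1})^{1/8}$. The lemma follows by induction, as $5\cdot8^{1/8}<7$.
\end{proof}

\begin{lemma}[Stability under resampling]\label{lem-resample}
Let $A,A'$ be fixed index sets of size $k$ with $|A\setminus A'|=m\ge1$. For every $u\in\RR^q$,
\[
\EE\rho\big(\langle u,V(A)\rangle,\langle u,V(A')\rangle\big)\le7\lfloor k/m\rfloor^{-8^{-D}}.
\]
\end{lemma}

\begin{proof}
Choose $B=\lfloor k/m\rfloor$ disjoint blocks of size $m$ in $[k]$. Given $W$, draw two independent versions of the observations in each block, and one version of the remaining observations. Let $x\in\{\pm1\}^B$ select the versions, and let $g(x)$ be the resulting value of $\langle u,V([k])\rangle$. Each summand of $V$ involves at most $D$ blocks, so $g$ has degree at most $D$. Since $V$ is symmetric in the observations, $(g(x),g(x^i))$ has the distribution of the pair in the statement for every $x$ and $i$. Apply Lemma~\ref{lem-cube} conditionally on $W$ and all the draws.
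\end{proof}

The next lemma uses a known hypercontractive inequality. For functions on the $i$-subsets of an $N$-element set, equipped with the uniform measure, let
\[
\cL g(R)=\sum_{\pi}\{g(R)-g(\pi R)\},
\]
where the sum is over all transpositions. There is a universal constant $t_0$ such that, for all $g$ and $N/3\le i\le2N/3$,
\begin{equation}\label{eq-hyper}
\|e^{-t_0\cL/N}g\|_4\le\|g\|_2.
\end{equation}
This is the logarithmic Sobolev inequality of \citet{LY98} for the Bernoulli--Laplace model, in its equivalent hypercontractive form \citep{DS96}.

\begin{lemma}[Random subsets]\label{lem-slice}
Let $b\ge6D$ be an integer, and let $P$ be a set of size $N=3b$. Let $g$ be a function on the subsets of $P$ of size at least $D$, such that $g(R)$ is the average of $g$ over the $D$-subsets of $R$. Let $R_i$ consist of the first $i$ elements of a uniformly random ordering of $P$. Then $(g(R_i))_{i=N,N-1,\ldots,D}$ is a martingale with mean $g(P)$. Writing $\sigma_i^2=\var g(R_i)$, we have for $b\le i\le2b$,
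\[
\sigma_b\le e^{3D}\sigma_i
\qquad\text{and}\qquad
\|g(R_i)-g(P)\|_4\le e^{2Dt_0}\sigma_i.
\]
\end{lemma}

\begin{proof}
The martingale property holds because $R_i$ is obtained by deleting a uniformly chosen element of $R_{i+1}$.

On $D$-subsets, $\cL$ is the Laplacian of a $D(N-D)$-regular graph, so its eigenvalues lie in $[0,2DN]$. The averaging map from functions on $D$-subsets to functions on $i$-subsets commutes with permutations, and hence with $\cL$. On $i$-subsets, $g-g(P)$ is therefore a combination of eigenfunctions of the self-adjoint operator $\cL$ with eigenvalues in $[0,2DN]$. Applying \eqref{eq-hyper} to $e^{t_0\cL/N}(g-g(P))$ proves the second inequality.

For the first, let $R,R'$ be conditionally independent uniform $i$-subsets of $R_{i+1}$. Given $R\ne R'$, the pair is uniform among pairs of $i$-subsets that differ by one swap. Each $i$-subset has $i(N-i)\ge2b^2$ such neighbors. Consequently,
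\[
\sigma_i^2-\sigma_{i+1}^2=\tfrac12\EE\{g(R)-g(R')\}^2
\le\frac{\langle g,\cL g\rangle}{i(N-i)}\le\frac{3D}{b}\sigma_i^2.
\]
Iterating gives $\sigma_i^2\ge(1-3D/b)^b\sigma_b^2\ge e^{-6D}\sigma_b^2$.
\end{proof}

We now construct the approximating classes. Put $a=\frac23\,8^{-D}$. By Assumption~\ref{as-poly}, we may regard $\ell(z)$ as a fixed function whose value at $X_j$ is $\ell_j(z)$.

\begin{lemma}[Approximation within windows]\label{lem-window}
For each $l$ and each integer $s\ge1$, there are $\{0,1\}$-valued functions $\ell^s(z)$ and $e^s(z)$ of $X$, indexed by $z\in\cZ_l$, such that:
\begin{enumerate}
\item[(i)] $|\ell(z)-\ell^s(z)|\le e^s(z)$ pointwise;
\item[(ii)] $\EE\,e^s(z)(X_j)\le C2^{-as}$ for all $j$ and $z$;
\item[(iii)] as $z$ varies, the pair $(\ell^s(z),e^s(z))$ has at most $2^s(m+1)^C$ distinct restrictions to any $m$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
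By Sauer's lemma, linear functionals on a space of dimension $d'$ produce at most $(m+1)^{2d'}$ three-valued sign patterns on $m$ points. Let $b=2^{l-s}$. If $b<6D$, the octave contains fewer than $6D\cdot2^s$ sample sizes, and we may take $\ell^s=\ell$ and $e^s=0$.

Suppose $b\ge6D$. Split the octave into $2^s$ windows of $b$ consecutive sizes. Fix a window and write it as $\{k_0+i:b\le i<2b\}$, where $k_0\ge0$. Let $P=\{k_0+1,\ldots,k_0+3b\}$, and let $P_i$ consist of its first $i$ elements.

\emph{Construction.}
Group the summands of $V$ according to the set $E$ of indices in $P$ that they use. For $R\subseteq P$ this gives
\[
V([k_0]\cup R)=\sum_{E\subseteq R,\ |E|\le D}c_E,
\]
where the vectors $c_E\in\RR^q$ depend on $X$ but not on $R$. For $|R|\ge D$, define
\[
U(R)=\bigg(\binom{|R|}{\nu}^{-1}\sum_{E\subseteq R,\ |E|=\nu}c_E\bigg)_{\nu=0}^D\in\RR^{q(D+1)}.
\]
Every coordinate of $U$ has the averaging property of Lemma~\ref{lem-slice}. For $z=(\lambda,k_0+i)$, set $v_p(z)=\big(\binom i\nu u_p(z)\big)_{\nu=0}^D$. Then
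\begin{equation}\label{eq-linear}
\langle u_p(z),V([k_0]\cup R)\rangle=\langle v_p(z),U(R)\rangle\qquad\text{whenever }|R|=i.
\end{equation}

Let $\EE_*$ denote expectation over random orderings of $P$, with $X$ held fixed. Put $\bar U=U(P)$, and let $\Sigma$ be the covariance matrix of $U(R_b)$ under $\EE_*$. Let $\Sigma^\dagger$ be its pseudoinverse, and set $\tau=2^{as/2}$. Define the events
\[
\mathcal B=\Big\{\max_{b\le i\le3b}\big\|(\Sigma^\dagger)^{1/2}(U(P_i)-\bar U)\big\|>\tau\Big\},
\qquad
\mathcal A(v)=\big\{\langle v,\bar U\rangle^2<4\tau^2v^\top\Sigma v\big\}.
\]
Set $\ell^s(z)=\Phi\big((\sgn\langle v_p(z),\bar U\rangle)_{p\in[L]}\big)$, and let $e^s(z)$ be the indicator of $\mathcal B\cup\bigcup_p\mathcal A(v_p(z))$.

\emph{Proof of (i).}
The vector $U(R)-\bar U$ lies in the range of $\Sigma$ for every $b$-subset $R$. By averaging, the same is true for larger subsets. Outside $\mathcal B\cup\mathcal A(v)$, the Cauchy--Schwarz inequality therefore gives
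\[
|\langle v,U(P_i)-\bar U\rangle|\le\tau\sqrt{v^\top\Sigma v}\le\tfrac12|\langle v,\bar U\rangle|.
\]
Hence $\langle v,U(P_i)\rangle$ and $\langle v,\bar U\rangle$ have the same sign, including when the latter is zero. Now use \eqref{eq-linear} with $R=P_i$.

\emph{Proof of (ii).}
The observations indexed by $P$ are exchangeable given everything else, and $\bar U$ and $\Sigma$ are symmetric in them. So $\PP(\mathcal B)$ is unchanged if $P_i$ is replaced by $R_i$. Doob's inequality under $\EE_*$ gives
\[
\PP(\mathcal B)\le\tau^{-2}\,\EE\operatorname{rank}\Sigma\le q(D+1)2^{-as}.
\]

Next fix $z=(\lambda,k_0+i)$ and $v=v_p(z)$. Apply Lemma~\ref{lem-slice} to $g=\langle v,U\rangle$, for which $\sigma_b^2=v^\top\Sigma v$. On $\mathcal A(v)$ we have $\sigma_i>0$ and $|g(P)|\le C\tau\sigma_i$. Let $Y,Y'$ be the values of $g$ at two independent uniform $i$-subsets. On $\mathcal A(v)$, with norms taken under $\EE_*$,
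\[
\|Y-Y'\|_4\le C\sigma_i,\qquad\|Y\|_4\le C\tau\sigma_i.
\]
The Cauchy--Schwarz and H\"older inequalities then give
\[
4\sigma_i^4=\{\EE_*(Y-Y')^2\}^2
\le\EE_*\rho(Y,Y')\cdot\EE_*\big[|Y-Y'|^3(|Y|+|Y'|)\big]
\le C\tau\sigma_i^4\,\EE_*\rho(Y,Y').
\]
Thus $\one_{\mathcal A(v)}\le C\tau\EE_*\rho(Y,Y')$. By \eqref{eq-linear}, $Y$ and $Y'$ are the values of $\langle u_p(z),V(\cdot)\rangle$ at two index sets $A,A'$ chosen independently of $X$. These have equal size at least $2^l$, and $|A\setminus A'|\le2b$. Lemma~\ref{lem-resample} yields
\[
\PP(\mathcal A(v))\le C\tau\,2^{-(s-1)8^{-D}}\le C2^{-as}.
\]
A union bound over $p\in[L]$ proves (ii).

\emph{Proof of (iii).}
Within a window, $\bar U$, $\Sigma$ and $\mathcal B$ do not depend on $z$. The event $\mathcal A(v)$ is determined by the sign of a linear functional of the matrix $\bar U\bar U^\top-4\tau^2\Sigma$. So the pair is determined by $\mathcal B$ and the signs of $2L$ linear functionals in dimension at most $q^2(D+1)^2$. Each window therefore contributes at most $(m+1)^C$ patterns.
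\end{proof}

\paragraph{Chaining.}
For a countable class $\cG$ of bounded functions, write
\[
\mathcal E(\cG)=\EE\sup_{g\in\cG}\bigg|\frac1J\sum_{j=1}^J\{g(X_j)-\EE g(X_j)\}\bigg|.
\]
Suppose $\cG$ is $\{0,1\}$-valued with VC dimension at most $\nu$, where $\nu\ge1$. Suppose also that $\EE g(X_j)\le\mu$ for all $g$ and $j$. Under any probability measure, the logarithm of its $L_2$ covering number at radius $x\in(0,1)$ is at most $C\nu\log(2/x)\le C\nu/x$. Let $\widehat\mu=\sup_gJ^{-1}\sum_jg(X_j)\le1$. Symmetrization and Dudley's entropy integral give
\[
\mathcal E(\cG)\le\frac C{\sqrt J}\,\EE\int_0^{\sqrt{\widehat\mu}}\sqrt{\nu/x}\,dx\le C\sqrt{\nu/J}\ \EE\widehat\mu^{1/4}\le C\sqrt{\nu/J}.
\]
See \citet[Chapter 8]{Ver18} for these tools, which require only independence of the $X_j$. Since $\EE\widehat\mu\le\mu+\mathcal E(\cG)$, Jensen's inequality gives
\begin{equation}\label{eq-local}
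\mathcal E(\cG)\le C\sqrt{\nu/J}\,\big\{\mu^{1/4}+(\nu/J)^{1/8}\big\}.
\end{equation}

Let $s_0$ be the smallest positive integer with $2^{-as_0}\le J^{-1/2}$, so that $s_0\le C\log(2J)$. For $z\in\cZ_l$, decompose
\[
\ell(z)=\ell^1(z)+\sum_{s=1}^{s_0-1}\{\ell^{s+1}(z)-\ell^s(z)\}+\{\ell(z)-\ell^{s_0}(z)\}.
\]
By Lemma~\ref{lem-window}(iii), the classes $\{\ell^s(z)\}_z$ and $\{e^s(z)\}_z$ have VC dimension at most $Cs$. So do the classes of positive and negative parts of $\ell^{s+1}(z)-\ell^s(z)$, because shattering $m$ points requires $2^m\le2^{2s+1}(m+1)^{2C}$. By (i) and (ii), these parts have means at most $C2^{-as}$.

The first term of the decomposition contributes at most $C/\sqrt J$. By \eqref{eq-local}, the sum contributes at most
\[
\frac C{\sqrt J}\sum_{s<s_0}\sqrt s\,\big\{2^{-as/4}+(s/J)^{1/8}\big\}
\le\frac C{\sqrt J}\big(1+s_0^{13/8}J^{-1/8}\big)\le\frac C{\sqrt J}.
\]
The last term is dominated in absolute value by $e^{s_0}(z)$. It contributes at most $\mathcal E(\{e^{s_0}(z)\}_z)+C2^{-as_0}$, which is at most $C/\sqrt J$ by \eqref{eq-local}. This proves the proposition.\qed

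\subsection{Proofs of Theorem~\ref{thm-main} and Corollary~\ref{cor-select}}\label{sec-proof-main}

We use the following consequence of Theorem 1.1(c) of \citet{KR05}. Let $X_1,\ldots,X_J$ be independent. Let $Z$ be the supremum of countably many averages $J^{-1}\sum_jg_j(X_j)$, whose terms are centered, lie in $[-1,1]$ and have average variance at most $v$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq-KR}
Z<\EE Z+\sqrt{2(v+2\EE Z)t/J}+3t/J.
\end{equation}

Fix $l$ and $t>0$, and write $\eta=\eta(t)$. Define
\[
Z=\sup_{z\in\cZ_l:\ |r(z)-\beta|\ge\eta}\ \frac{\eta\,\{r(z)-\widehat r(z)\}}{r(z)-\beta}.
\]
An octave in which no $z$ qualifies can be ignored. The multiplier $\eta/(r(z)-\beta)$ has absolute value at most one, so Proposition~\ref{prop-octave} gives $\EE Z\le b:=C_0/\sqrt J$. By concavity,
\[
\frac1J\sum_j\var\ell_j(z)\le r(z)\{1-r(z)\}\le\beta(1-\beta)+|r(z)-\beta|.
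\]
We may therefore take $v=\beta(1-\beta)+\eta$ in \eqref{eq-KR}. Put $x=t/J$ and $u=\sqrt{2\beta(1-\beta)x}$, so that $\eta=u+7x+2b$. Then
\[
2(v+2b)x=u^2+2ux+14x^2+8bx\le(u+4x+b)^2.
\]
Hence $Z<\eta$ with probability at least $1-e^{-t}$. On this event, $\widehat r(z)-\beta$ has the same sign as $r(z)-\beta$ for every $z\in\cZ_l$ with $|r(z)-\beta|\ge\eta$.

Taking $t=\log(N_K/\delta)$ and a union bound over the octaves proves part (b). If $M\ge N_K$, part (a) follows from part (b), Lemma~\ref{lem-proxy} and Assumption~\ref{as-real}. If $M<N_K$, it follows from Theorem~\ref{thm-round} with $\cK=[K]$, since $\eta_0\le\eta$.

For the corollary, let $E$ be a standard exponential variable. Part (a) holds for every $\delta$, so $1-\alpha-p_n(\widetilde\lambda,\widetilde k)$ is stochastically dominated by $c\,\eta(\log(M\wedge N_K)+E)$. The function $\eta$ is concave, and Jensen's inequality completes the proof.\qed

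\subsection{Proof of Theorem~\ref{thm-round}}\label{sec-proof-round}

We apply the corner-counting idea of \citet{HW26} to the coarser grid. First let $\Lambda$ be finite, and put
\[
G=\{(\lambda,k)\in\cZ:k\in\cK\}\setminus S(r,\beta+\eta_0(t)).
\]
The minimal elements of $G$ have distinct weights and distinct sizes, so there are at most $M\wedge|\cK|$ of them. Below each one, fix a witness $z'\in\cZ$ with $r(z')>\beta+\eta_0(t)$. The size of a witness need not belong to $\cK$. By Theorem 1 of \citet{Hoe63},
\[
\PP(\widehat r(z')\le\beta)\le e^{-J\kl(\beta,r(z'))}\le e^{-t}.
\]
With probability at least $1-\delta$, all witnesses satisfy $\widehat r(z')>\beta$, and then $\widehat S\cap G=\varnothing$. On this event, each point $(\lambda,\widehat k_{\cK}(\lambda))\in\cZ$ belongs to $S(r,\beta+\eta_0(t))$. Lemma~\ref{lem-proxy} and Assumption~\ref{as-real} give the coverage bound.

If $\Lambda$ is infinite, exhaust it by finite subsets, keeping the same $t$. Removing weights can only raise the frontier at the remaining weights. A violation for $\Lambda$ is thus a violation for all sufficiently large subsets, and Fatou's lemma bounds its probability by $\delta$. Finally, the bounds on $\eta_0$ follow from
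\[
\kl(\beta,\beta+x)=\int_0^x\frac{y\,dy}{(\beta+y)(1-\beta-y)}
\ge\max\bigg\{2x^2,\ \frac{x^2}{2\{\beta(1-\beta)+x\}}\bigg\}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm-lower}}\label{sec-proof-lower}

We first show that a task can encode of the order of $d$ bits in its coverage events.

\begin{lemma}[Encoding]\label{lem-encode}
Fix $\kappa\in(0,1/4)$. In both settings and for all large $d$, there are an integer $d_0\in[d/C(\alpha,\kappa),d]$, configurations $z_1,\ldots,z_{d_0}\in\cZ$, and tasks $f_\circ$ and $f_\sigma$, $\sigma\in\{0,1\}^{d_0}$, with the following properties.
\begin{enumerate}
\item[(i)] The real responses are identically $0$ on $f_\sigma$ and identically $1$ on $f_\circ$. The real-only sets always cover the mean.
\item[(ii)] On $f_\sigma$, the set at any $z\preceq z_m$ with $z\ne z_m$ always covers.
\item[(iii)] On $f_\sigma$, the indicator that the set at $z_m$ misses is $\sigma_{H_m}$, where $\sigma_0=0$. The distribution of the random vector $(H_m)_m\in\{0,\ldots,d_0\}^{d_0}$ does not depend on $\sigma$, and $\PP(H_m\ne m)\le\kappa/2$.
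\item[(iv)] On $f_\circ$, the set at each $z_m$ always misses.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the real responses as in (i).

\emph{Unstructured setting.}
Let $\lambda_1<\lambda_2<\cdots$ be the positive weights. Take $d_0=d$ and the pairwise incomparable configurations $z_m=(\lambda_m,d+1-m)$. Every synthetic response on $f_\sigma$ equals $\sum_m\sigma_m2^{-m}$, and $f_\circ$ has the synthetic responses of $f_{(1,\ldots,1)}$. The procedure returns $\varnothing$ at $z_m$ if the $m$th binary digit of the first synthetic response is one. In all other cases it returns $[0,1]$. The claims hold with $H_m=m$.

\emph{Bernstein setting.}
Put $u=2\log(4/\alpha)>1$. If the real responses are all zero, the interval at $(\lambda,k)$ misses zero exactly when
\[
Q(y_1,\ldots,y_k):=\bar y_k-\sqrt{u/k}\,\widetilde\sigma_k>\varphi(\lambda k),
\qquad\text{where}\quad
\varphi(w)=\frac{7u(n+w)}{6w(n+w-1)}.
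\]
The function $\varphi$ is strictly decreasing and at most $7u/(3w)$. Also, $Q(a\one+by)=a+bQ(y)$ for $b>0$.

For a vector with $i\ge1$ ones and $k-i$ zeros, where $k\ge2$, direct calculation shows that $Q$ has the sign of $i-uk/(k-1+u)$. The fraction increases strictly to $u$ as $k\to\infty$. Choose a power of two $w_0\ge\max\{2u,10/\kappa\}$, depending only on $(\alpha,\kappa)$, such that $\varphi(w_0)\le1/2$ and the fraction exceeds $\lceil u\rceil-1$ for all $k\ge w_0$. For such $k$, we have $Q>0$ if $i\ge u$, and $Q<0$ if $i<u$. If the ones are replaced by minus ones, then $Q<0$. By continuity, there is $\varrho\in(0,1)$ such that these strict inequalities persist, for all $w_0\le k\le K$, when the zeros are replaced by any numbers in $[-\varrho,\varrho]$.

Let $d_0=\lfloor d/(2\log_2w_0)\rfloor$, $k_m=w_0^{2m-1}$ and $z_m=(w_0/k_m,k_m)$. These configurations lie in $\cZ$. Since $\cZ$ is finite, we can choose $\eps_0\in(0,\varphi(w_0)]$ such that $\varphi(w_0)+\eps_0\le\varphi(\lambda k)$ for all $(\lambda,k)\in\cZ$ with $\lambda k<w_0$. On $f_\sigma$, draw i.i.d.\ labels $\xi_i\in[d_0]$ with $\PP(\xi_i\ge m)=w_0^{-2(m-1)}$ for $m\in[d_0]$, and set
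\[
y_i=\varphi(w_0)+\eps_0(2\sigma_{\xi_i}-1)\varrho^{\,d_0-\xi_i}\in[0,1].
\]
A configuration strictly below $z_m$ has $\lambda k<w_0$. There $Q\le\bar y_k\le\varphi(\lambda k)$, which proves (ii).

Let $H_m$ be the largest of $\xi_1,\ldots,\xi_{k_m}$ if that label occurs at least $u$ times, and let $H_m=0$ otherwise. Subtract $\varphi(w_0)$ from the responses, and rescale so that those with the largest label have absolute value one. All others then lie in $[-\varrho,\varrho]$. Hence the interval at $z_m$ misses exactly when $\sigma_{H_m}=1$.

A label above $m$ occurs among the first $k_m$ with probability at most $1/w_0$. The number of labels that are at least $m$ is binomial with mean $w_0\ge2u$. By Chebyshev's inequality, it is below $u$ with probability at most $4/w_0$. Thus $\PP(H_m\ne m)\le5/w_0\le\kappa/2$, which proves (iii).

On $f_\circ$, let all synthetic responses be zero. The interval at $z_m$ misses $1$ because $\varphi(w_0)<1$, which proves (iv). Each real-only interval is centered at the true mean, so (i) holds.
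\end{proof}

Below, $\kappa$ is a sufficiently small constant depending on $(\alpha,\gamma,\eps)$. For $\pi\in[0,1]^{d_0}$, let $\Pi_\pi$ be the distribution of $f_\sigma$ when the bits $\sigma_m$ are independent with means $\pi_m$. Under $\Pi_\pi$, the miscoverage at $z_m$ is $(A\pi)_m$, where $A_{mm'}=\PP(H_m=m')$ for $m,m'\in[d_0]$. In the $\ell_\infty$ operator norm,
\begin{equation}\label{eq-A}
\|A-I\|\le\kappa,\qquad\text{and hence}\qquad\|A^{-1}-I\|\le2\kappa.
\end{equation}

We also need a binomial estimate. Stirling's formula gives $\PP(\Bin(J,p)=i)\ge(2J)^{-1/2}e^{-J\kl(i/J,p)}$. Suppose $p$ stays in a compact subset of $(0,1)$, $y\to0$ and $y\sqrt J\to\infty$. Then, uniformly over $i$ with $|i/J-p|=y+O(J^{-1/2})$,
\begin{equation}\label{eq-binomial}
\PP(\Bin(J,p)=i)\ge J^{-1/2}\exp\bigg(-\frac{(1+o(1))Jy^2}{2p(1-p)}\bigg).
\end{equation}

\paragraph{Part (a).}
Let $\zeta=\gamma$ for the split-sample proxy and $\zeta=\gamma\alpha$ for the full-sample proxy. Define
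\[
a_0=\frac\beta{1-\zeta}\le\alpha,\qquad
x=(1-\eps)\sqrt{\frac{2a_0(1-a_0)\log d}{(1-\zeta)J}},\qquad
\pi=(a_0+x)A^{-1}\one.
\]
By \eqref{eq-A}, every $\pi_m$ is within $2\kappa+o(1)$ of $a_0$.

For the split-sample proxy, take $\Pi=\Pi_\pi$. Use an independent coin to set $\CI_j=\varnothing$ with probability $\zeta$, and $\CI_j=\{0\}$ otherwise. For the full-sample proxy, draw $f_\circ$ with probability $\zeta$, and draw from $\Pi_\pi$ otherwise. Set $\CI_j=\{0\}$ if the real responses are zero, and $\CI_j=\varnothing$ if they are one. Both constructions satisfy Assumptions~\ref{as-real} and \ref{as-data}.

The miscoverage at each $z_m$ is $\alpha+x$ in the first construction and $\alpha+(1-\zeta)x$ in the second. Both values are at least $\alpha+(1-\eps)c\sqrt{2\beta(1-\alpha)(\log d)/J}$. It remains to show that some $z_m$ belongs to $\widehat S$.

Tasks with empty reference sets have zero loss. Condition on which tasks these are. The others are i.i.d.\ from $\Pi_\pi$, and their number is $J'=(1-\zeta)J+O_{\PP}(\sqrt J)$. By Lemma~\ref{lem-encode}, $z_m\in\widehat S$ exactly when the average of $\sigma_{H_m}$ over these $J'$ tasks is at most $\beta J/J'=a_0+o_{\PP}(x)$. Write this average as
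\[
a_0+x+B_m+E_m,
\]
where $B_m$ and $E_m$ are the centered averages of $\sigma_m$ and $\sigma_{H_m}-\sigma_m$, respectively.

The variable $\sigma_{H_m}-\sigma_m$ lies in $[-1,1]$ and has second moment at most $\kappa/2$. By Bernstein's inequality and a union bound, with probability tending to one,
\[
\max_mE_m\le\sqrt{\frac{2\kappa\log d}{J'}}+\frac{3\log d}{J'}\le\frac{\eps x}4,
\]
where the last step uses that $\kappa$ is small and $\log d=o(J)$. It therefore suffices that $B_m\le-(1+\eps/2)x$ for some $m$. Summing \eqref{eq-binomial} over $\lfloor\sqrt{J'}\rfloor$ consecutive values shows that this event has probability at least $d^{-b_m-o(1)}$, where
\[
b_m=(1+\eps/2)^2(1-\eps)^2\frac{a_0(1-a_0)}{\pi_m(1-\pi_m)}\le1-\eps/2
\]
for small $\kappa$ and large $J$. These $d_0\ge d/C(\alpha,\kappa)$ events are independent. One of them therefore occurs with probability tending to one.

\paragraph{Part (b).}
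Let $\pi=\alpha A^{-1}\one$ and $\Delta=\eta_*/(1-2\kappa)$. Draw $v$ uniformly from $\{\pm1\}^{d_0}$, and use the task distribution $\Pi_{\pi+\Delta v}$. By \eqref{eq-A},
\[
v_m\{1-p_n(z_m)-\alpha\}=\Delta v_m(Av)_m\ge(1-\kappa)\Delta>\eta_*.
\]
By Lemma~\ref{lem-encode}(ii), if $S^*(\alpha-\eta_*)\subseteq\widetilde S\subseteq S^*(\alpha+\eta_*)$, then $z_m\in\widetilde S$ exactly when $v_m=-1$. So success requires recovering all of $v$.

Everything available to the estimator is generated from the bits of the $J$ tasks, by a mechanism that does not involve $v$. The $d_0$ coordinates are independent experiments. The best possible probability of recovering $v$ is therefore $\prod_m(1-e_m)$, where
\[
e_m=\frac12\sum_{i=0}^J\min_{\pm}\PP\big(\Bin(J,\pi_m\pm\Delta)=i\big)
\]
is the Bayes error in coordinate $m$. Restrict the sum to $|i-J\pi_m|\le\sqrt J$ and apply \eqref{eq-binomial}. This gives $e_m\ge d^{-b_m'-o(1)}$, where
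\[
b_m'=\frac{(1-\eps)^2\alpha(1-\alpha)}{(1-2\kappa)^2\pi_m(1-\pi_m)}\le1-\eps
\]
for small $\kappa$. Hence $\prod_m(1-e_m)\le\exp(-d_0d^{-1+\eps-o(1)})\to0$. For some $v$ the success probability is at most this average, which completes the proof.\qed

\begin{thebibliography}{99}

\bibitem[Aldirawi et~al.(2026)]{ALG26}
\textsc{Aldirawi, T.}, \textsc{Li, Y.} and \textsc{Guo, W.} (2026).
Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. \textit{arXiv:2604.01502}.

\bibitem[Angelopoulos(2026)]{Ang26}
\textsc{Angelopoulos, A.~N.} (2026).
Conformal risk control for non-monotonic losses. \textit{arXiv:2602.20151}.

\bibitem[Angelopoulos et~al.(2025)]{ABC25}
\textsc{Angelopoulos, A.~N.}, \textsc{Bates, S.}, \textsc{Cand\`es, E.~J.}, \textsc{Jordan, M.~I.} and \textsc{Lei, L.} (2025).
Learn then test: Calibrating predictive algorithms to achieve risk control. \textit{Annals of Applied Statistics} \textbf{19} 1641--1662.

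\bibitem[Diaconis and Saloff-Coste(1996)]{DS96}
\textsc{Diaconis, P.} and \textsc{Saloff-Coste, L.} (1996).
Logarithmic Sobolev inequalities for finite Markov chains. \textit{Annals of Applied Probability} \textbf{6} 695--750.

\bibitem[Diakonikolas et~al.(2010)]{DHK10}
\textsc{Diakonikolas, I.}, \textsc{Harsha, P.}, \textsc{Klivans, A.}, \textsc{Meka, R.}, \textsc{Raghavendra, P.}, \textsc{Servedio, R.~A.} and \textsc{Tan, L.-Y.} (2010).
Bounding the average sensitivity and noise sensitivity of polynomial threshold functions. In \textit{Proceedings of the 42nd ACM Symposium on Theory of Computing} 533--542.

\bibitem[Feller(1971)]{Fel71}
\textsc{Feller, W.} (1971).
\textit{An Introduction to Probability Theory and Its Applications, Vol.~II}, 2nd ed. Wiley.

\bibitem[Hoeffding(1963)]{Hoe63}
\textsc{Hoeffding, W.} (1963).
Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} \textbf{58} 13--30.

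\bibitem[Huang and Wang(2026)]{HW26}
\textsc{Huang, C.} and \textsc{Wang, K.} (2026).
Learning a size--weight frontier for synthetic-augmented inference. \textit{arXiv:2608.28576}.

\bibitem[Huang et~al.(2025)]{HWW25}
\textsc{Huang, C.}, \textsc{Wu, Y.} and \textsc{Wang, K.} (2025).
How many human survey respondents is a large language model worth? An uncertainty quantification perspective. \textit{arXiv:2502.17773}, version of December 2026.

\bibitem[Kabanets et~al.(2017)]{KKL17}
\textsc{Kabanets, V.}, \textsc{Kane, D.~M.} and \textsc{Lu, Z.} (2017).
A polynomial restriction lemma with applications. \textit{Electronic Colloquium on Computational Complexity}, TR17-026.

\bibitem[Kane(2014)]{Kan14}
\textsc{Kane, D.~M.} (2014).
The correct exponent for the Gotsman--Linial conjecture. \textit{Computational Complexity} \textbf{23} 151--175.

\bibitem[Klein and Rio(2005)]{KR05}
\textsc{Klein, T.} and \textsc{Rio, E.} (2005).
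Concentration around the mean for maxima of empirical processes. \textit{Annals of Probability} \textbf{33} 1060--1077.

\bibitem[Kuelbs et~al.(2013)]{KKZ13}
\textsc{Kuelbs, J.}, \textsc{Kurtz, T.} and \textsc{Zinn, J.} (2013).
A CLT for empirical processes involving time-dependent data. \textit{Annals of Probability} \textbf{41} 785--816.

\bibitem[Lee and Yau(1998)]{LY98}
\textsc{Lee, T.-Y.} and \textsc{Yau, H.-T.} (1998).
Logarithmic Sobolev inequality for some models of random walks. \textit{Annals of Probability} \textbf{26} 1855--1873.

\bibitem[Lin et~al.(2025)]{LWI25}
\textsc{Lin, Y.-S.~W.}, \textsc{Wang, K.} and \textsc{Iyengar, G.} (2025).
Model-free assessment of simulator fidelity via quantile curves. \textit{arXiv:2512.05024}.

\bibitem[Peres(2004)]{Per04}
\textsc{Peres, Y.} (2004).
Noise stability of weighted majority. \textit{arXiv:math/0412377}.

\bibitem[Tan and Zrnic(2026)]{TZ26}
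\textsc{Tan, L.} and \textsc{Zrnic, T.} (2026).
Valid inference with synthetic data via task exchangeability. \textit{arXiv:2606.13629}.

\bibitem[Vershynin(2018)]{Ver18}
\textsc{Vershynin, R.} (2018).
\textit{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
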